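# How Unfair Can FairMean Be? Sharp Limits of Bounded Client Weights with and without Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

FairMean scales each client gradient by a bounded, increasing function of that client's loss. Its solution is known to be no less fair than the average-loss solution, but only without poisoning and only in a dispersion index tailored to the method. We determine how far this guarantee extends to the variance and the maximum of the client training losses, at global minimizers.

For convex losses that are at most $B$ at both solutions, FairMean with scale parameter $\tau$ multiplies the clean variance by at most $1+B^2/(4\tau(B+\tau))$. This factor is exact when the number of clients is unrestricted, and no weighting rule with the same weight range and peak slope has a smaller one. In the same setting, we find all valid coefficients of a linear variance bound under label poisoning. We also obtain the exact clean factor for nonconvex losses. Finally, for convex losses bounded only at the average-loss solution, we prove a tail bound for every continuous, strictly increasing weight that is sharp up to one client. It shows that the worst-client loss can grow linearly in the number of clients precisely when the weight is bounded.

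## 1. Introduction

A model trained on the average of many client losses can serve some clients much worse than others. A common remedy applies a convex transformation to each loss before averaging. The transformation is a power in $q$-FFL [2] and an exponential in TERM [3]. In both methods, the weight on a client's gradient grows without bound as its loss grows.

Unbounded weights are risky under label poisoning, because mislabeled data also produce large losses. Peng et al. [4] show that the plain mean has order-optimal stationarity error under this attack when the data are sufficiently heterogeneous. Zheng, Zhang and Liu [1] build on this with FairMean, which keeps the mean and caps the weights. Other recent work, such as FUSE [5], screens the updates of $q$-FFL instead.

The fairness guarantees of these methods are narrow. For $q=1$, $q$-FFL never increases the loss variance relative to the average-loss solution [2, App. A]. TERM has a local variance-reduction property for a tilted variance [3]. Without poisoning, FairMean never increases a Jensen gap defined by its own transformation [1, Thm. 1]. For losses at most $B$, this bounds the variance ratio by $(1+B/\tau)^2$ through [1, Eq. (7)]. The analysis in [1] gives no worst-client guarantee, and under poisoning it controls only gradient norms.

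Welfare economics suggests that these gaps may be real. A more inequality-averse objective need not choose a more equal outcome in the Lorenz order [6], and additive objectives can trade a large loss to a few for small gains to many [7]. Those results do not give worst-case factors for learning problems. We therefore ask: **how much less fair than the plain mean can a bounded-weight method be, and can a different weight do better than FairMean's?**

We answer with matching upper and lower bounds. Our contributions are: *(i)* a variance lower bound for all bounded weighting rules with a given slope, which FairMean attains exactly on bounded convex losses, together with its exact factor on bounded nonconvex losses; *(ii)* for convex losses, a sharp tail bound for every strictly increasing weight, and the worst-case variance ratio $(1+o(1))n/4$ of FairMean with $n$ clean clients and no loss bound; and *(iii)* for bounded convex losses, the optimal linear variance guarantees of FairMean under label poisoning, whose attack term is of first order in the poisoned fraction.

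## 2. Problem Formulation

We use the model of [1]. The clients $\mathcal N=\{1,\dots,n\}$ consist of $r\ge1$ regular clients $\mathcal R$ and $p$ poisoned clients $\mathcal P$, and $\delta:=p/n$. Client $i$ evaluates a differentiable loss $\widehat f_i:\mathbb R^d\to[0,\infty)$. A poisoned client computes this loss on relabeled data and otherwise obeys the protocol.

**Definition 1.** A *marginal weight* is a continuous, strictly increasing function $a:[0,\infty)\to[0,\infty)$. Let $\phi(z):=\int_0^z a$. We write $w_{\rm avg}$ and $w_a$ for any global minimizers of $\sum_{i\in\mathcal N}\widehat f_i$ and $\sum_{i\in\mathcal N}\phi(\widehat f_i)$, which are assumed to exist. Their loss vectors are
$$x_i:=\widehat f_i(w_{\rm avg}),\qquad y_i:=\widehat f_i(w_a).$$

The weights $z^q$ and $e^{sz}$, with $q,s>0$, give $q$-FFL and TERM. FairMean has parameters $\kappa,\tau>0$ and uses
$$a(z)=1+\frac{\kappa z}{z+\tau},\qquad \phi(z)=z+\kappa\psi_\tau(z),\qquad \psi_\tau(z)=z-\tau\log(1+z/\tau).\tag{1}$$

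An instance is *convex* if every $\widehat f_i$ is convex, *clean* if $p=0$, and *$B$-bounded* if $x,y\in[0,B]^n$. For a vector $z$, $\operatorname{Var}_{\mathcal R}(z)$ is the variance of its entries over the regular clients. For a model $w$, $\operatorname{Var}_{\mathcal R}(w)$ is that variance for its loss vector. Sums without a range run over $\mathcal N$.

Our first lower bound covers a larger class of methods, in which a client's weight need not be a function of its own loss.

**Definition 2.** Fix $B,\gamma,\Lambda>0$, $\lambda_0\ge0$ and a nonempty open interval $I\subset(0,B)$. A model $w$ is a *prioritized equilibrium* if $\sum\lambda_i\nabla\widehat f_i(w)=0$ for some positive weights that satisfy the following conditions when all losses at $w$ are at most $B$:

- *Range:* $\lambda_0\le\lambda_i\le\lambda_0+\gamma$ for all $i$.
- *Slope:* $\lambda_i-\lambda_j\ge\Lambda[\widehat f_i(w)-\widehat f_j(w)]$ whenever $\widehat f_i(w)>\widehat f_j(w)$ and both losses lie in $I$.

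The weights may depend on all losses, all gradients and the training history. The interval $I$ may be arbitrarily short.

## 3. Proposed Construction

We first describe which pairs of loss vectors can occur. The necessary condition is a standard variational inequality, of the kind that defines proportional fairness [8].

**Lemma 1.** *In a convex instance, $\sum(x_i-y_i)\le0\le\sum a(y_i)(x_i-y_i)$. Hence, for every $c\ge0$,*
$$\sum\,[a(y_i)-a(c)](x_i-y_i)\ge0.\tag{2}$$

For the converse, take target vectors $x,y\in[0,\infty)^n$ and an integer $k$ larger than all their entries. The *logistic instance* $\mathcal L_k(x,y)$ is a binary logistic regression with one trainable parameter $w$ and fixed logit offsets. Every client holds $k^2$ samples with logit $2k(1-w)$ and $k^2$ samples with logit $2kw$. Client $i$ has $\lfloor kx_i\rfloor$ negative labels in the first group and $\lfloor ky_i\rfloor$ in the second.

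Let $\ell(t):=\log(1+e^{-t})$. Since $\ell(-t)=\ell(t)+t$, the empirical cross-entropy is
$$\widehat f_i(w)=J_k(w)+(1-w)\frac{\lfloor kx_i\rfloor}{k}+w\frac{\lfloor ky_i\rfloor}{k},\qquad J_k(w):=\frac{\ell(2k(1-w))+\ell(2kw)}2.\tag{3}$$

These losses are positive, strictly convex, coercive and smooth, and they have bounded derivatives. Thus both minimizers are unique, Assumptions 1 and 2 of [1] hold with instance-dependent constants, and the FairMean iteration converges to its minimizer for small stepsizes. All clients share the same features. A poisoned client's dataset is therefore a relabeling of a regular client's dataset.

**Lemma 2.** *Fix $x,y$, and let $k\to\infty$ along any sequence. Suppose that $\sum\lambda_i^k\widehat f_i'(w_k)=0$ in $\mathcal L_k(x,y)$ with positive weights.*

*(i) For large $k$, $w_k\in(0,1)$. Moreover, $\widehat f_i(w_k)-(1-w_k)x_i-w_ky_i\to0$ for each $i$.*

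*(ii) Suppose also that the weights stay bounded. The loss vector at $w_k$ tends to $x$ if $\limsup_k\sum\lambda_i^k(x_i-y_i)<0$, and to $y$ if $\liminf_k\sum\lambda_i^k(x_i-y_i)>0$.*

**Lemma 3.** *Let $a$ be a marginal weight, and let $x,y\in[0,\infty)^n$ satisfy*
$$\sum(x_i-y_i)\le0<\sum a(y_i)(x_i-y_i).\tag{4}$$
*There are logistic instances whose loss vectors at $w_{\rm avg}$ and $w_a$ are arbitrarily close to $x$ and $y$, with largest entries at most $\max_ix_i$ and $\max_iy_i$, respectively.*

## 4. Theoretical Analysis

We treat variance on clean data first, then the worst clients, and then label poisoning. All proofs are in the Appendix. Define the Kantorovich constant [9]
$$K(h):=\frac{(h+1)^2}{4h}.$$

**Theorem 1.** *Fix the parameters of Definition 2 with $\Lambda B>\gamma$, and let $0<C<K(\Lambda B/\gamma)$. There is a clean logistic instance in which every prioritized equilibrium $w$ satisfies*
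$$\operatorname{Var}_{\mathcal R}(w)>C\operatorname{Var}_{\mathcal R}(w_{\rm avg})>0.$$
*In this instance, all losses at $w_{\rm avg}$ and at every prioritized equilibrium are at most $B$.*

For a marginal weight that is continuously differentiable on $(0,B)$, the theorem applies with $\lambda_0=a(0)$, $\gamma=a(B)-a(0)$ and $\Lambda$ arbitrarily close to the *peak slope* $\sup_{(0,B)}a'$. The peak slope exceeds $\gamma/B$ unless $a$ is affine on $[0,B]$. Hence every such nonaffine weight can increase the variance. For $q$-FFL with $0<q<1$, no finite factor is valid.

**Theorem 2.** *For FairMean, the least $C$ such that $\operatorname{Var}_{\mathcal R}(y)\le C\operatorname{Var}_{\mathcal R}(x)$ on all clean $B$-bounded instances, with any number of clients, is*

*(i) for convex losses,*
$$K(1+B/\tau)=1+\frac{B^2}{4\tau(B+\tau)};$$

*(ii) for general differentiable losses,*
$$\frac{B^2}{2\tau\psi_\tau(B)}.$$

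Both factors grow linearly in $B/\tau$, whereas the bound implied by [1] grows quadratically.

Part (i) also shows that the particular formula (1) is extremal. On $[0,B]$, FairMean has range $\gamma=\kappa B/(B+\tau)$ and peak slope $\kappa/\tau$. For these values, Theorem 1 gives exactly $K(1+B/\tau)$. Thus, on convex losses, no rule with the same range and peak slope has a better worst-case variance factor.

We next drop the bound on $y$. Fix a marginal weight $a$ and a level $b>0$. For $c\in[0,b]$, define
$$g_-(c):=\max_{0\le z\le b}z[a(c)-a(z)],\qquad g_+(c):=\max_{0\le z\le b}(b-z)[a(z)-a(c)].$$
Both functions are continuous. The first increases strictly from zero, and the second decreases strictly to zero. They therefore cross at a unique $c_*\in(0,b)$, with common value $g>0$. For $t\ge b$, put
$$E(t):=(t-b)[a(t)-a(c_*)],\qquad \pi(t):=\frac{g}{g+E(t)}.$$

**Theorem 3.** *Let $a$ be any marginal weight, and let $t>b$.*

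*(i) In every convex instance with $\max_{i\in\mathcal N}x_i\le b$, at most $n\pi(t)$ clients have $y_i\ge t$.*

*(ii) For every integer $1\le j<(n-1)\pi(t)$, there is a clean $n$-client logistic instance with $\max_ix_i\le b$ in which $j$ clients have $y_i\ge t$.*

*(iii) For $n\ge3$, the supremum $W_n$ of $\max_iy_i$ over the $n$-client instances in (i) satisfies*
$$(n-2)g\le E(W_n)\le(n-1)g.\tag{5}$$
*For FairMean, with $b$ and $\tau$ fixed,*
$$W_n=\frac n4\left(\sqrt{b+\tau}-\sqrt\tau\right)^2+O(1).\tag{6}$$

By (5), $W_n/n\to g/(\sup a-a(c_*))$, which is positive exactly when $a$ is bounded. In comparison, $W_n\sim(gn)^{1/(q+1)}$ for $q$-FFL and $W_n\sim(\log n)/s$ for TERM. The cap that restrains a poisoned client also limits the protection of a regular client whose loss is rising.

**Theorem 4.** *For FairMean, let $C_n$ be the least constant such that $\operatorname{Var}_{\mathcal R}(y)\le C_n\operatorname{Var}_{\mathcal R}(x)$ on all clean convex instances with $n$ clients. Then*
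$$(1-o(1))\frac n4\le C_n\le\left(1+\sqrt{1+n/4}\right)^2.$$

Finally, we allow label poisoning. Both methods are trained on the same poisoned data, and the variance is taken over the regular clients. Put
$$Q:=(B+\tau)\left(\sqrt{B+\tau}-\sqrt\tau\right)^2.$$

**Theorem 5.** *(i) Let $C,C'\ge0$. FairMean satisfies*
$$\operatorname{Var}_{\mathcal R}(y)\le C\operatorname{Var}_{\mathcal R}(x)+C'\frac{\delta}{1-\delta}\tag{7}$$
*on all convex $B$-bounded instances, for all $n$ and $p<n$, if and only if*
$$C\ge K(1+B/\tau)\qquad\text{and}\qquad C'\ge\frac{2Q}{1+\sqrt{1-1/C}}.$$

*(ii) For every marginal weight and every $\varepsilon\in(0,1)$, there is a $B$-bounded logistic instance with $0<\delta<\varepsilon$ such that*
$$\operatorname{Var}_{\mathcal R}(x)\le\varepsilon\delta,\qquad \operatorname{Var}_{\mathcal R}(y)\ge(1-\varepsilon)\frac{\delta B^2}4.$$

Part (i) gives FairMean a fairness guarantee under poisoning, with optimal coefficients. Part (ii) shows that the $\delta^2$ dependence of the stationarity bound [1, Thm. 2] does not carry over to variance for any marginal weight.

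## 5. Examples

**Size of the constants.** Table 1 evaluates the formulas of Theorem 2.

*Table 1. Worst-case ratio of FairMean's loss variance to that of the average-loss solution on clean $B$-bounded instances.*

| $B/\tau$ | 1 | 4 | 10 | 100 |
|---|---|---|---|---|
| Upper bound implied by [1] | 4 | 25 | 121 | 10201 |
| Exact, general losses | 1.63 | 3.35 | 6.58 | 52.42 |
| Exact, convex losses | 1.13 | 1.80 | 3.27 | 25.75 |

**Ten clients.** Let $\tau=1$ and take any $\kappa>0$. Give five clients $(x_i,y_i)=(0,0.5)$, four clients $(8,5)$ and one client $(8,17.5)$. Both vectors sum to 40, and $\sum a(y_i)(x_i-y_i)=20\kappa/111>0$. By Lemma 3, up to an arbitrarily small error, FairMean raises the worst loss from 8 to 17.5 and the variance from 16 to 24.75.

**Least squares.** The FairMean constants above do not depend on $\kappa$, because the average loss in a worst-case instance can be almost flat between the two solutions. Linear growth of the worst loss does not need this flatness.

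Let $a$ be a bounded marginal weight and $n=2m+1$. Take $m$ losses $(1+\epsilon w)^2$, $m$ losses $1+(1-\epsilon w)^2$ and one loss $Tw^2$. Since $a(2)>a(1)$, we can fix a small $\epsilon>0$ with
$$\nu:=\epsilon\left[(1-\epsilon)\,a\big(1+(1-\epsilon)^2\big)-(1+\epsilon)\,a\big((1+\epsilon)^2\big)\right]>0.$$
Choose $T$ so that $Ta(T)=m\nu$. Differentiating the two strictly convex objectives gives $w_{\rm avg}=0$ and $w_a=1$. The average losses at these points differ by at least $2\epsilon^2/3$, uniformly in $n$. The worst loss is 2 at $w_{\rm avg}$ and at least $m\nu/\sup a$ at $w_a$.

**Future work.** Our results are worst-case statements about training losses, so they are compatible with the test-accuracy gains reported in [1]. It remains to find verifiable conditions on the data that guarantee such gains, and to determine the sharp constants under a fixed condition number.

## Appendix: Supporting Proofs

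For FairMean we repeatedly use one identity. Let $c\ge0$, $\mu:=\sqrt{c+\tau}$, $u_i:=x_i+\tau$ and $v_i:=y_i+\tau$. Direct expansion gives
$$\frac{\mu^2}{\kappa\tau}[a(y_i)-a(c)](x_i-y_i)=\frac{(y_i-c)(x_i-y_i)}{y_i+\tau}=(\sqrt{u_i}-\mu)^2-\frac{(v_i-\mu\sqrt{u_i})^2}{v_i}.\tag{8}$$

*Proof of Lemma 1.* Optimality of $w_{\rm avg}$ gives $\sum(x_i-y_i)\le0$. Convexity gives
$$x_i-y_i\ge\langle\nabla\widehat f_i(w_a),w_{\rm avg}-w_a\rangle.$$
Multiply by $a(y_i)\ge0$ and sum. The right side vanishes because $w_a$ is stationary, which proves the second inequality. Subtracting $a(c)\sum(x_i-y_i)\le0$ gives (2). ∎

*Proof of Lemma 2.* Let $U$ be the largest entry of $x$ and $y$. By (3), stationarity reads
$$J_k'(w_k)=\frac{\sum\lambda_i^k(\lfloor kx_i\rfloor-\lfloor ky_i\rfloor)}{k\sum\lambda_i^k}=\frac{\sum\lambda_i^k(x_i-y_i)}{\sum\lambda_i^k}+O(1/k).\tag{9}$$
In particular, $|J_k'(w_k)|\le U$. The derivative
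$$J_k'(w)=\frac{k}{1+e^{2k(1-w)}}-\frac{k}{1+e^{2kw}}$$
is increasing in $w$, with $J_k'(0)\to-\infty$ and $J_k'(1)\to+\infty$. Hence $w_k\in(0,1)$ for large $k$.

Let $w_k'$ be the point of $[k^{-1/2},1-k^{-1/2}]$ nearest to $w_k$. Convexity of $J_k$ gives
$$0\le J_k(w_k)\le J_k(w_k')+U|w_k-w_k'|\le e^{-2\sqrt k}+Uk^{-1/2}.$$
Together with (3), this proves (i).

For (ii), bounded weights and (9) imply that $J_k'(w_k)$ is eventually bounded away from zero. It is negative in the first case and positive in the second. For each fixed $w\in(0,1)$, we have $J_k'(w)\to0$. Monotonicity therefore forces $w_k\to0$ in the first case and $w_k\to1$ in the second. Now apply (i). ∎

*Proof of Lemma 3.* Condition (4) implies $x\ne0$ and $y\ne0$. Replace $(x,y)$ by $((1-2\eta)x,(1-\eta)y)$ for a small $\eta>0$. Both maxima strictly decrease, and both inequalities in (4) are now strict. It suffices to prove convergence of the loss vectors in $\mathcal L_k(x,y)$ for this new pair.

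Lemma 2(ii) with unit weights shows that the loss vector at $w_{\rm avg}$ tends to $x$.

For $w_k=w_a$, take $\lambda_i^k=a(\widehat f_i(w_k))>0$ and $z_i^k=(1-w_k)x_i+w_ky_i$. By Lemma 2(i) and continuity, these weights are bounded and $\lambda_i^k-a(z_i^k)\to0$. Since $z_i^k$ lies between $x_i$ and $y_i$ for large $k$, monotonicity gives
$$a(z_i^k)(x_i-y_i)\ge a(y_i)(x_i-y_i).$$
Thus $\liminf_k\sum\lambda_i^k(x_i-y_i)>0$, and the loss vector at $w_a$ tends to $y$. ∎

*Proof of Theorem 1.* Choose $B'<B$ so close to $B$ that $h:=\Lambda B'/\gamma>1$, $K(h)>C$ and $I':=I\cap(0,B')$ is nonempty. Pick $c\in I'$ with $c/B'$ rational. Then pick positive integers $n_0,n_1$ with
$$n_0c=n_1(B'-c)=:M.$$
Put $\omega:=(h-1)/(h+1)$. We use two kinds of clients.

- *Outer clients:* $n_0$ have $y_i=0$ and $n_1$ have $y_i=B'$. Set $x_i=y_i-\omega(y_i-c)$.
- *Inner clients:* $m$ have $y_i=c-\xi$ and $m$ have $y_i=c+\xi$. Set $x_i=y_i+\omega(y_i-c)$.

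Both vectors have mean $c$. The sum of $(y_i-c)^2$ is $MB'$ over the outer clients and $S:=2m\xi^2$ over the inner clients. Therefore
$$\frac{\operatorname{Var}_{\mathcal R}(y)}{\operatorname{Var}_{\mathcal R}(x)}=\frac{S+MB'}{(1+\omega)^2S+(1-\omega)^2MB'}.$$
At $S=MB'/h=\gamma M/\Lambda$, this ratio equals $K(h)$. Fix $S>\gamma M/\Lambda$ for which the ratio still exceeds $C$. Take $m$ so large that $\xi=\sqrt{S/(2m)}$ satisfies $[c-2\xi,c+2\xi]\subset I'$.

Next choose $0<\eta<\min\{\xi,B-B'\}$ with
$$\eta n(\lambda_0+\gamma)<\omega(\Lambda S-\gamma M).$$
Put $y_i':=y_i+\eta$, which leaves the variance unchanged. Since $\sum(x_i-y_i')<0$, the loss vector at $w_{\rm avg}$ in $\mathcal L_k(x,y')$ tends to $x$.

Consider any prioritized equilibria $w_k$ of these instances, along any sequence $k\to\infty$. By Lemma 2(i), for large $k$ all losses are below $B$ and the inner losses lie in $I$. The losses of the two inner groups differ by at least $2\xi-o(1)$.

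Pair the clients of the two inner groups. The slope condition and the range condition give, respectively,
$$\sum_{\rm inner}\lambda_i^k(x_i-y_i)\ge\omega\xi m\Lambda(2\xi-o(1))=\omega\Lambda S-o(1),$$
$$\sum_{\rm outer}\lambda_i^k(x_i-y_i)\ge\omega M\lambda_0-\omega M(\lambda_0+\gamma)=-\omega\gamma M.$$
By the choice of $\eta$, $\liminf_k\sum\lambda_i^k(x_i-y_i')>0$. Lemma 2(ii) shows that the loss vector at $w_k$ tends to $y'$. Since the sequence was arbitrary, this convergence is uniform over prioritized equilibria. Any sufficiently large $k$ gives the required instance. ∎

*Proof of Theorem 2.* **(i)** Let $h:=1+B/\tau$, and let $c$ be the mean of $x$ over $\mathcal R$. Define
$$X_i:=x_i-c,\qquad Y_i:=y_i-c,\qquad s_i:=\frac{B+\tau}{y_i+\tau}\in[1,h],\qquad P_i:=s_iY_i(X_i-Y_i).$$
By (2) and (8), $\sum P_i\ge0$.

We use the quadratic-factor device from proofs of the Kantorovich inequality [10]. For $h/(h+1)\le\theta<1$,
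$$(1-\theta)s_i^2-(s_i-\theta)=(s_i-1)\big((1-\theta)s_i-\theta\big)\le0.$$
Completing the square then gives
$$P_i+\theta Y_i^2=s_iX_iY_i-(s_i-\theta)Y_i^2\le\frac{s_i^2X_i^2}{4(s_i-\theta)}\le\frac{X_i^2}{4(1-\theta)}.$$
Sum over $\mathcal R$, and use $\sum_{\mathcal R}P_i\ge-\sum_{\mathcal P}P_i$ and $r\operatorname{Var}_{\mathcal R}(y)\le\sum_{\mathcal R}Y_i^2$. For any $p$, we obtain
$$\operatorname{Var}_{\mathcal R}(y)\le\frac{\operatorname{Var}_{\mathcal R}(x)}{4\theta(1-\theta)}+\frac1{r\theta}\sum_{i\in\mathcal P}P_i.\tag{10}$$
Taking $p=0$ and $\theta=h/(h+1)$ gives the factor $K(h)$.

For sharpness, apply Theorem 1 with $\lambda_0=1$, $\gamma=\kappa B/(B+\tau)$ and $\Lambda\uparrow\kappa/\tau$. For each such $\Lambda$, take $I$ to be an interval near zero on which $a'\ge\Lambda$. Then $w_a$ is a prioritized equilibrium, and $\Lambda B/\gamma\uparrow h$.

**(ii)** Again let $c$ be the mean of $x$. We have $\psi_\tau''(z)=2\tau\int_\tau^\infty(t+z)^{-3}dt$. Integrating twice from $c$ gives
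$$\phi(z)-\phi(c)-a(c)(z-c)=\kappa(z-c)^2q_c(z),\qquad q_c(z):=\tau\int_\tau^\infty\frac{dt}{(t+c)^2(t+z)}.$$
Optimality gives $\sum\phi(y_i)\le\sum\phi(x_i)$ and $\sum y_i\ge\sum x_i$. Hence
$$\sum(y_i-c)^2q_c(y_i)\le\sum(x_i-c)^2q_c(x_i).$$
Since $q_c$ is decreasing, it follows that $q_c(B)\operatorname{Var}_{\mathcal R}(y)\le q_c(0)\operatorname{Var}_{\mathcal R}(x)$.

The ratio $q_c(B)/q_c(0)$ is the expectation of the increasing function $t/(t+B)$ under the density proportional to $t^{-1}(t+c)^{-2}$ on $[\tau,\infty)$. Up to normalization, this density is the one for $c=0$ multiplied by the nondecreasing function $t^2/(t+c)^2$. Two nondecreasing functions of one variable have nonnegative covariance, so the expectation is smallest at $c=0$. Thus
$$\frac{q_c(0)}{q_c(B)}\le\frac{q_0(0)}{q_0(B)}=\frac{1/(2\tau)}{\psi_\tau(B)/B^2},$$
which proves the upper bound.

For sharpness, fix $S>2\tau\psi_\tau(B)$ and put $\xi:=\sqrt{S/m}$. As $m\to\infty$, we have $m\psi_\tau(\xi)\to S/(2\tau)$. Fix $m$ so large that $m\psi_\tau(\xi)>\psi_\tau(B)$ and $\xi<B<m\xi$.

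Let $x$ have $m$ entries $\xi$ and $n-m$ zeros. Let $y$ have one entry $B$ and $n-1$ entries $(m\xi-B)/(n-2)$. Then $\sum y_i>\sum x_i$, and as $n\to\infty$,
$$\sum\phi(y_i)-\sum\phi(x_i)\to\kappa[\psi_\tau(B)-m\psi_\tau(\xi)]<0,\qquad\frac{\operatorname{Var}_{\mathcal R}(y)}{\operatorname{Var}_{\mathcal R}(x)}\to\frac{B^2}S.$$
For large $n$, both vectors lie in $[0,B]^n$. Define
$$\widehat f_i(w):=x_i\cos^2w+y_i\sin^2w+3B\sin^2w\cos^2w.$$
If $0<\sin^2w\le1/2$, then $\widehat f_i(w)>x_i$ for all $i$. If $1/2\le\sin^2w<1$, then $\widehat f_i(w)>y_i$ for all $i$. Each global minimizer of either objective therefore has loss vector $x$ or $y$. By the strict inequalities above, the average selects $x$ and FairMean selects $y$. Let $S\downarrow2\tau\psi_\tau(B)$. ∎

*Proof of Theorem 3.* **(i)** We bound each term of (2) at $c=c_*$, as in a Chebyshev-type tail inequality. Recall that $0\le x_i\le b$. The term is at most $g_-(c_*)$ if $y_i\le c_*$, at most $g_+(c_*)$ if $c_*\le y_i\le b$, and negative if $y_i>b$. If $y_i\ge t$, it is at most $-E(t)$. So if $j$ clients have $y_i\ge t$, then $jE(t)\le(n-j)g$. This is $j\le n\pi(t)$.

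**(ii)** Put $N:=n-j-1$. The hypothesis says that $Ng>jE(t)$, so we can choose $t'>t$ with $Ng>jE(t')$. Let $z_\pm$ attain $g_\pm(c_*)$. Since $g>0$, we have $0<z_-<c_*<z_+<b$.

Give $j$ clients the pair $(x_i,y_i)=(b,t')$, give $l$ clients $(b,z_+)$, and give $N-l$ clients $(0,z_-)$. The sum of $x_i-y_i$ over these $n-1$ clients is
$$D(l)=-j(t'-b)+l(b-z_+)-(N-l)z_-.$$
Clearly $D(0)<0$. Also $g\le(b-z_+)[a(t')-a(c_*)]$, so $Ng>jE(t')$ implies $D(N)>0$. Each increment of $D$ equals $b-z_++z_-\in(0,b)$. Hence the least $l\ge0$ with $D(l)\ge c_*-b$ also satisfies $D(l)\le c_*$.

Use this $l$, and give the last client the pair $(c_*-D(l),c_*)\in[0,b]^2$. Then $\sum(x_i-y_i)=0$, and
$$\sum a(y_i)(x_i-y_i)=\sum[a(y_i)-a(c_*)](x_i-y_i)=Ng-jE(t')>0.$$
Lemma 3 gives the instance. We may also require that the other $n-j$ losses at $w_a$ be below $b$.

**(iii)** The function $E$ increases continuously from zero to infinity on $[b,\infty)$. Parts (i) and (ii) with $j=1$ therefore give (5).

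For FairMean, maximizing (8) over $v_i$ gives
$$g_-(c)=\frac{\kappa\tau}{\mu^2}(\mu-\sqrt\tau)^2,\qquad g_+(c)=\frac{\kappa\tau}{\mu^2}(\sqrt{b+\tau}-\mu)^2.$$
These agree at $\mu=(\sqrt\tau+\sqrt{b+\tau})/2$. With $\Delta:=(\sqrt{b+\tau}-\sqrt\tau)^2/4$, we get
$$\frac{\Delta E(t)}g=\frac{(t-b)(t-c_*)}{t+\tau}=t+O(1).\tag{11}$$
Combining (5) and (11) proves (6). ∎

*Proof of Theorem 4.* Write $\mathbb E$ for the average over clients and $\operatorname{sd}$ for the standard deviation. Let $\mu$ and $\sigma$ be the mean and standard deviation of $\sqrt{u_i}$, where $u_i=x_i+\tau$. Apply (2) and (8) with $c=\mu^2-\tau\ge0$:
$$\sum\frac{(v_i-\mu\sqrt{u_i})^2}{v_i}\le n\sigma^2.\tag{12}$$
If $\sigma=0$, both variances vanish. Assume that $\sigma>0$.

Every $\sqrt{u_i}$ is at most $T:=\mu+\sqrt n\,\sigma$. If $\sqrt{v_i}>T$, then $\sqrt{v_i}-\mu\sqrt{u_i/v_i}>\sqrt n\,\sigma$, which contradicts (12). Hence $v_i\le T^2$ for all $i$, and (12) gives $\mathbb E(v-\mu\sqrt u)^2\le T^2\sigma^2$. By the triangle inequality,
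$$\operatorname{sd}(y)\le\mu\sigma+T\sigma=\sigma(2\mu+\sqrt n\,\sigma).$$

Two applications of the Cauchy–Schwarz inequality give
$$\sigma\operatorname{sd}(x)\ge\operatorname{Cov}(u,\sqrt u)=\mathbb Eu^{3/2}-\mu\,\mathbb Eu\ge\frac{(\mathbb Eu)^2}\mu-\mu\,\mathbb Eu=\frac{\sigma^2(\mu^2+\sigma^2)}\mu.$$
Therefore
$$\frac{\operatorname{sd}(y)}{\operatorname{sd}(x)}\le\frac{2\mu^2+\sqrt n\,\mu\sigma}{\mu^2+\sigma^2}\le1+\sqrt{1+n/4}.$$
The last expression is the largest eigenvalue of the quadratic form in the numerator.

For the lower bound, fix $b$ and use the construction of Theorem 3(ii) with $j=1$ and $E(t)=(n-3)g$. By (11), $t=n\Delta+O(1)$. One loss at $w_a$ is at least $t$ and the others are below $b$, so
$$\operatorname{Var}_{\mathcal R}(y)\ge\frac{n-1}{n^2}(t-b)^2,\qquad\operatorname{Var}_{\mathcal R}(x)\le\frac{b^2}4.$$
Thus $\liminf_nC_n/n\ge4\Delta^2/b^2$. The right side tends to $1/4$ as $b\to\infty$. ∎

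*Proof of Theorem 5.* The condition $C\ge K(h)$, with $h=1+B/\tau$, is necessary by Theorem 2(i). Assume it, and set
$$\theta:=\frac{1+\sqrt{1-1/C}}2.$$
Then $1/2<h/(h+1)\le\theta<1$ and $C=1/(4\theta(1-\theta))$. The claimed condition on $C'$ is $C'\ge Q/\theta$.

In (8), both $\sqrt{u_i}$ and $\mu$ lie in $[\sqrt\tau,\sqrt{B+\tau}]$. Hence $P_i\le Q$. Since $p/r=\delta/(1-\delta)$, inequality (10) proves sufficiency.

Both remaining lower bounds use a padding step. Suppose that $c\in\{0,B\}$ and that a finite list of pairs in $[0,B]^2$ satisfies
$$\sum_{\rm list}[a(y_i)-a(c)](x_i-y_i)>0.\tag{13}$$
Add $N$ regular clients with a common pair in $[0,B]^2$, within $O(1/N)$ of $(c,c)$, chosen so that the total of $x_i-y_i$ is zero. By continuity of $a$, their total contribution to the sum in (13) tends to zero. Hence (4) holds for large $N$. Moreover, $\delta\to0$ and
$$r\operatorname{Var}_{\mathcal R}(x)\to\sum_{{\rm list}\,\cap\,\mathcal R}(x_i-c)^2,\qquad r\operatorname{Var}_{\mathcal R}(y)\to\sum_{{\rm list}\,\cap\,\mathcal R}(y_i-c)^2.$$
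For each large $N$, Lemma 3 realizes these vectors to any accuracy by a $B$-bounded logistic instance.

To finish (i), take $c=0$. List $p$ poisoned clients with the pair $(B,\sqrt{\tau(B+\tau)}-\tau)$ and $m$ regular clients with the pair $(2(1-\theta)B,B)$. By (8), condition (13) becomes
$$pQ>m(2\theta-1)B^2.$$
After padding,
$$\frac rp\left[\operatorname{Var}_{\mathcal R}(y)-C\operatorname{Var}_{\mathcal R}(x)\right]\to\frac{m(2\theta-1)B^2}{p\theta}.$$
By choosing $m/p$, we can make this limit arbitrarily close to $Q/\theta$. Hence (7) requires $C'\ge Q/\theta$.

For (ii), there are two cases.

- If $a(B/2)\ge[a(0)+a(B)]/2$, take $c=0$. List $p$ poisoned pairs $(B,B/2)$ and $m$ regular pairs $(0,B)$.
- Otherwise take $c=B$. List $p$ poisoned pairs $(0,B/2)$ and $m$ regular pairs $(B,0)$.

In both cases, the sum in (13) is at least $B[a(B)-a(0)](p/4-m)$. Choose $m$ and $p$ with $(1-\varepsilon)/4<m/p<1/4$. After padding, $r\operatorname{Var}_{\mathcal R}(x)\to0$, $r\operatorname{Var}_{\mathcal R}(y)\to mB^2$ and $r\delta\to p$. Taking $N$ large proves the claim. ∎
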